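# A lifted secant method to follow long transients of analytic period maps with few slow modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a secant method that follows the transient of a period map $f:\mathbb R^n\to\mathbb R^n$ while evaluating $f$ only rarely. It therefore finds the same periodic state as dynamical simulation. We assume that near the orbit $f$ is analytic with a fixed bound, and that its Jacobian has at most $d$ singular values above $1/4$. We also assume that the first $T$ steps have total length at most $\ell$, and that products of Jacobians along them are bounded by $M$. Let $\Lambda\ge\max\{2,\log(MT/\varepsilon)\}$ and $d\le e^\Lambda$. The method reproduces all $T$ steps within $\varepsilon$ using $(1+\ell)\Lambda^{O(d)}$ evaluations and $\Lambda^{O(d)}$ stored vectors, independently of $n$. It needs no inertial manifold, no spectral gap and no initial estimate near the limit. The factor $\Lambda^{O(d)}$ can be replaced by $\exp O(\sqrt{\Lambda\log(d\Lambda)})$. For large $\Lambda$ and bounded $\ell$, these evaluation counts are optimal up to the constant in the exponent, for $5\le d\le\Lambda^{1/3}$ and $\Lambda\le d\le e^{c\Lambda}$ respectively. This holds even among randomized algorithms that only have to decide which of two stable periodic states is reached. The steps without an evaluation are still carried out, but at a cost that does not depend on $n$.

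**Keywords**

Period map, cyclic steady state, limited memory, secant method, low dimensional dynamics, evaluation complexity.

## 1 Introduction

A periodically forced chemical reactor, such as the reverse flow reactor, is described after discretization by the dynamical system

$$x_{k+1}=f(x_k),\qquad x_k\in\mathbb R^n. \tag{1.1}$$

One evaluation of the period map $f$ amounts to integrating a partial differential equation over a full cycle, and these evaluations dominate the cost of a computation. The fixed points of $f$ are the cyclic steady states. There can be several stable ones, for instance an ignited and an extinguished state. Dynamical simulation, that is, running (1.1), finds the state that the reactor actually reaches. Its drawback is that the number $T$ of periods in the transient can be very large.

The usual remedy is to solve $f(x)-x=0$ by Broyden's method [1], the recursive projection method [17] or the Newton-Picard method [13]; see [14] for a comparison on reactor models. Van de Rotten and Verduyn Lunel [16] reduced the storage of Broyden's method to $p$ pairs of vectors by truncating a singular value decomposition. They found that a very small $p$ suffices for the reverse flow reactor, and that it hardly changes when the dimension grows from 200 to 5000. They suggested that the low dimensional dynamics of the reactor is responsible, and left this for later study.

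The convergence theory of these methods is local, cf. [2]. It does not cover the transient, and it does not say which fixed point is found. Consider

$$f(x)=x+\mu\sin x,\qquad \pi/2<x_0<\pi, \tag{1.2}$$

with $\mu>0$ small. The orbit comes within $\varepsilon$ of $\pi$ after about $\mu^{-1}\log(1/\varepsilon)$ steps. As $\mu\to0$, the second iterate of Broyden's method with $B_0=-I$ tends to $x_0-\tan x_0$, which can be arbitrarily far from $\pi$.

Other methods stay close to the transient. Pseudo-transient continuation [10] reaches the steady state selected by a differential equation if the initial time step is small enough. Projective integration [7] takes long steps on the basis of information about the spectrum. A reduction to an inertial manifold [5] requires a spectral gap. Some structural assumption is certainly needed: for smooth contractions in high dimension, even derivatives of higher order do not accelerate the computation of the fixed point [9].

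In this paper we ask what low dimensional dynamics alone gives, both for the number of evaluations and for the memory. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $J_f$ for the Jacobian. Let $\mathcal N$ be the set of points of $\mathbb R^n$ within distance 1 of one of $x_0,\dots,x_T$. We make the following assumptions, with $L,d,M\ge1$.

- **(A1)** For every $a\in\mathcal N$, the map $f$ extends holomorphically to the complex ball $\|z-a\|<1$, and $\|f(z)-f(a)\|\le L$ there.
- **(A2)** For every $a\in\mathcal N$, the matrix $J_f(a)$ has at most $d$ singular values larger than $1/4$.
- **(A3)** $\sum_{k<T}\|x_{k+1}-x_k\|\le\ell$.
- **(A4)** $\|J_f(x_{k-1})\cdots J_f(x_j)\|\le M$ for $0\le j<k\le T$.

Assumptions (A1) and (A2) express the analyticity and smoothing that are typical of parabolic equations with analytic kinetics, cf. [8]. The slow directions are unknown, and they may rotate along the orbit or be unstable. Assumption (A3) says that the transient is long because it is slow. The sensitivity $M$ will enter only through its logarithm. The map (1.2) satisfies the assumptions with $L=3$, $d=M=1$ and $\ell=\pi/2$, uniformly in $\mu\le1$.

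For $\Lambda\ge\max\{2,\log(MT/\varepsilon)\}$ and $d\le e^\Lambda$ put

$$\omega=\min\Big\{d\log\Lambda,\ \sqrt{\Lambda\log(d\Lambda)}\Big\}. \tag{1.3}$$

Our main result is that $x_0,\dots,x_T$ can be computed within $\varepsilon$ with $(1+\ell)e^{C\omega}$ evaluations and $e^{C\omega}$ stored pairs of vectors, where $C$ depends only on $L$. For fixed $L$, $d$ and $\ell$, a transient of $T$ periods thus costs a power of $\log(MT/\varepsilon)$ evaluations, on any grid. We know of no earlier global bound under such assumptions that is independent of $n$ and subpolynomial in $T$. We also prove that $e^{c\omega}$ evaluations are necessary, for large $\Lambda$, when $5\le d\le\Lambda^{1/3}$ or $\Lambda\le d\le e^{c\Lambda}$.

The method runs (1.1) on a model built from stored evaluations, and evaluates $f$ only when the model cannot be trusted. This idea is not new. It underlies in situ adaptive tabulation [15] and on-the-fly learning in molecular dynamics [12]. Our test is a regularized form of the linear dependence test of Engel, Mannor and Meir [3], and the determinant with which we count evaluations is familiar from Gaussian process regression [18]. What has to be proved is that the computed orbit occupies only a few dimensions of a space of polynomial features. The difficulties are that no analytic invariant manifold need exist, and that the errors of the model itself push the orbit into new directions.

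Section 2 introduces the method and estimates the error of one step. Section 3 contains the global result. In Section 4 we construct testfunctions on which every algorithm needs many evaluations, and Section 5 collects the conclusions.

## 2 Definition of the Lifted Secant Method

For $u\in\mathbb R^n$ with $\|u\|<1$ define the *lift*

$$\Phi(u)=(1,\ u,\ u\otimes u,\ u\otimes u\otimes u,\ \dots),\qquad \langle\Phi(u),\Phi(v)\rangle=\frac1{1-u^Tv}.$$

Only the inner products are needed in computations. Given stored points $v_1,\dots,v_N$ and a tolerance $\theta$, set

$$\chi(u)=\min_{\alpha\in\mathbb R^N}\Big\|\Phi(u)-\sum_i\alpha_i\Phi(v_i)\Big\|^2+\theta^2\|\alpha\|^2. \tag{2.1}$$

The method works in *stages*. Each stage has an *anchor* $a$ and a list of at most $p$ pairs $(v_i,F_i)$. To open a stage at $z$ means to set $a=z$ and to empty the list.

**Definition 2.1 (The Lifted Secant Method)** *Choose an integer $p\ge2$ and numbers $\theta,\beta\in(0,10^{-3}]$, and put $R=\beta/(4Lp)$. Set $z_0=x_0$ and open a stage at $z_0$. For $k=0,\dots,T-1$ do the following.*

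1. *Put $u=(z_k-a)/R$. If $\|u\|>\beta$, open a stage at $z_k$ and put $u=0$.*
2. *Compute $\chi(u)$ and the minimizer $\alpha$ in (2.1).*
3. *If $\chi(u)\le\theta^2$, put $z_{k+1}=a+R\sum_i\alpha_iF_i$.*
4. *Otherwise an evaluation is needed. If the list already holds $p$ pairs, first open a stage at $z_k$ and put $u=0$. Then evaluate $z_{k+1}=f(z_k)$ and append the pair $(u,(z_{k+1}-a)/R)$ to the list.*

*The evaluations in step 4 may have an error of norm at most $R\beta\theta/p$.*

Suppose the lift is cut off after its linear term and the regularization is dropped. Then step 3 uses the affine model that satisfies all stored secant equations, as in Broyden's method with projected updates [6]. The higher terms of the lift allow the model to follow a curved orbit.

We keep the inner products of the stored vectors and a Cholesky factor of the regularized Gram matrix in (2.1). Between evaluations, $u$ can then be represented by its coefficients with respect to $F_1,\dots,F_N$. The following lemma is clear.

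**Lemma 2.2** *The method stores $2p+O(1)$ vectors of length $n$ and $O(p^2)$ numbers, and it makes at most $T$ evaluations. A step without an evaluation costs $O(p^2)$ operations. A step with an evaluation costs $O(np+p^2)$ operations in addition to the evaluation.*

Within a stage with anchor $a\in\mathcal N$ we use the scaled map

$$F(u)=\frac{f(a+Ru)-a}{R}=c+Ku+h(u),\qquad K=J_f(a),$$

where $h$ contains the terms of degree two and higher. We number the scaled iterates of the stage as $u_0=0,u_1,\dots$. Those of norm at most $\beta$ are called the *points* of the stage.

**Lemma 2.3** *Assume (A1), and let $a\in\mathcal N$. Then $\|K\|\le L$, and $\|J_h\|\le\beta$ on the complex unit ball. If the stage has more than one point, then $\|c\|\le2\beta$. Every step of the stage satisfies*

$$u_{k+1}=F(u_k)-Kr_k+e_k,\qquad \|r_k\|\le\theta,\quad\|e_k\|\le\theta/100. \tag{2.2}$$

*In particular, $\|u_{k+1}-F(u_k)\|\le2L\theta$.*

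**Proof** Let $f_j$ be the homogeneous part of degree $j\ge1$ of $f(a+\cdot)$. Cauchy's estimate gives $\|f_j(u)\|\le L\|u\|^j$ for complex $u$. Hence $\|K\|\le L$. Moreover $h=\sum_{j\ge2}R^{j-1}f_j$ is bounded by $8LR$ on the ball of radius 2, so $\|J_h\|\le8LR\le\beta$ on the unit ball.

The anchor is always evaluated. Thus $\|u_1-c\|\le\beta\theta/p$, which gives the bound on $c$. For a step with an evaluation, (2.2) holds with $r_k=0$.

Consider a step without an evaluation, and write $u=u_k$. The vector

$$(r^{(0)},r^{(1)},\dots)=\Phi(u)-\sum_i\alpha_i\Phi(v_i)$$

has norm at most $\theta$, and $\|\alpha\|\le1$. We have

$$F(u)-\sum_i\alpha_iF(v_i)=c\,r^{(0)}+Kr^{(1)}+\sum_{j\ge2}R^{j-1}\Big(f_j(u)-\sum_i\alpha_if_j(v_i)\Big). \tag{2.3}$$

The points $u,v_1,\dots,v_N$ span a subspace of dimension at most $p+1$. For a real unit vector $w$, the restriction of $w^Tf_j$ to this subspace has the form $\langle A_j,u^{\otimes j}\rangle$ with $A_j$ a symmetric tensor. In orthonormal coordinates, $\|A_j\|^2$ is at most the sum of the squared coefficients of this polynomial. That sum is the mean of its squared modulus over the unit torus. Therefore $\|A_j\|\le L(p+1)^{j/2}$, and the last term in (2.3) has norm at most

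$$\sum_{j\ge2}R^{j-1}L(p+1)^{j/2}\theta\le4LRp\,\theta=\beta\theta .$$

The term $c\,r^{(0)}$ contributes at most $2\beta\theta$. The errors in the stored values $F_i$ contribute at most $\sqrt p\,\beta\theta/p$. So (2.2) holds with $r_k=r^{(1)}$ and $\|e_k\|\le4\beta\theta$. $\square$

## 3 Convergence of the Lifted Secant Method

The main result is the following.

**Theorem 3.1** *For every $L\ge1$ there is a constant $C$ with the following property. Assume (A1)–(A4). Let $0<\varepsilon\le1$, $\Lambda\ge\max\{2,\log(MT/\varepsilon)\}$ and $d\le e^\Lambda$, and let $\omega$ be given by (1.3). Then $p,\theta,\beta$ can be chosen, depending only on $L,d,\Lambda$, such that*

1. *$\|z_k-x_k\|\le\varepsilon$ for $0\le k\le T$;*
2. *$p\le e^{C\omega}$;*
3. *the method makes at most $(1+\ell)e^{C\omega}$ evaluations of $f$.*

*This remains true if every evaluation has an error of norm at most $e^{-C\Lambda}$.*

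In particular, if the orbit converges to a cyclic steady state $x^*$ and $\|x_T-x^*\|\le\varepsilon$, then $z_T$ lies within $2\varepsilon$ of that same state.

The proof requires several lemmas. We first show that the points of a stage lie near the image of a holomorphic map of few variables. From this we deduce that their lifts lie near a subspace of small dimension. A determinant then bounds the length of the list.

In these lemmas we assume (A1) and (A2), and consider one stage with anchor in $\mathcal N$ and points $u_0,\dots,u_J$, where $J\ge1$. By (A2), the singular value decomposition gives

$$K=K_d+S,\qquad \operatorname{rank}K_d\le d,\quad\|K_d\|\le L,\quad\|S\|\le1/4 .$$

We put $m=\lceil4\log(1/\theta)\rceil$, so that $(3/4)^m\le\theta$.

**Definition 3.2** *Let $\Gamma\ge8$ satisfy*

$$\Gamma\theta\le\beta\le\frac1{1000\,\Gamma^2}. \tag{3.1}$$

*A $(D,\Gamma)$-chart of the stage is a holomorphic map $\Psi$ from the ball $\|y\|<1/\Gamma$ of a complex normed space of dimension at most $D$ into $\{u\in\mathbb C^n:\|u\|\le1/2\}$, with the following property. For every $m\le k\le J$ there is a $y_k$ with*

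$$\|y_k\|\le\Gamma\beta\qquad\text{and}\qquad\|u_k-\Psi(y_k)\|\le\Gamma\theta .$$

Our first chart uses the recent history of the slow components, as in the theory of determining modes [4].

**Lemma 3.3** *If (3.1) holds with $\Gamma=8L$, then the stage has a $(dm,\Gamma)$-chart.*

**Proof** Let $y=(y^1,\dots,y^m)$, with each $y^j$ in the complexified range of $K_d$, and put $\|y\|=\max_j\|y^j\|$. Define $\Psi(y)=w_m$, where

$$w_0=0,\qquad w_j=Sw_{j-1}+h(w_{j-1})+c+y^j .$$

The map $S+h$ fixes the origin and has Lipschitz constant at most $1/2$ on the unit ball. For $\|y\|<1/8$ all $w_j$ therefore have norm at most $1/2$.

Given $k\ge m$, take $y^j=K_du_{k-m+j-1}$, so that $\|y\|\le L\beta$. The points $u_{k-m+j}$ satisfy the same recursion as the $w_j$, up to errors $2L\theta$. Hence $\|u_k-\Psi(y)\|\le2^{-m}\beta+4L\theta\le\Gamma\theta$. $\square$

To reduce the number of variables from $dm$ to $O(d)$ we split the spectrum of $K$. No gap is assumed, but the classical minimum modulus argument, cf. [11], provides two circles on which the resolvent is under control.

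**Lemma 3.4** *There is a constant $C'$, depending only on $L$, such that $K$ has at most $C'd$ eigenvalues of modulus at least $1/2$, counted with multiplicity. Moreover, there are radii $s_1\in[1/2,3/4]$ and $s_2\in[1,1+1/m]$ such that*

$$\|(\zeta I-K)^{-1}\|\le\gamma:=m^{C'd}\qquad\text{for }|\zeta|\in\{s_1,s_2\}.$$

**Proof** Write $K_d=UV^T$ with $(n\times d)$-matrices such that $\|U\|\le L$ and $\|V\|\le1$. For $|\zeta|\ge1/3$ we have $\|(\zeta I-S)^{-1}\|\le12$. Put

$$X(\zeta)=I-V^T(\zeta I-S)^{-1}U,\qquad B=(13L)^d.$$

Then $\|X\|\le13L$, $|\det X|\le B$ and $\det(\zeta I-K)=\det(\zeta I-S)\det X(\zeta)$. Since $\|X^{-1}\|\le\|X\|^{d-1}/|\det X|$, the Woodbury formula gives

$$\|(\zeta I-K)^{-1}\|\le24B/|\det X(\zeta)|. \tag{3.2}$$

The function $\delta(w)=\det X(1/(3w))$ is holomorphic on the closed unit disc, with $\delta(0)=1$ and $|\delta|\le B$. By Jensen's formula it has $\nu\le4\log B$ zeros $w_i$ in $|w|\le3/4$. This proves the first claim.

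Write $\delta(w)=\varphi(w)\prod_i(w-w_i)$. Then $|\varphi(0)|\ge1$, and $|\varphi|\le4^\nu B$ by the maximum principle. The function $\log(4^\nu B/|\varphi|)$ is nonnegative and harmonic in $|w|<3/4$. Harnack's inequality yields $|\varphi|\ge(4^\nu B)^{-16}$ for $|w|\le2/3$.

Each of the two ranges for $|\zeta|$ corresponds to an interval of values of $|w|$ that lies in $(0,2/3]$ and has length at least $1/(6m)$. By Chebyshev's bound for monic polynomials, such an interval contains a $t$ with $\prod_i|t-|w_i||\ge(24m)^{-\nu}$. On the circle $|w|=t$ we obtain

$$|\delta(w)|\ge(4^\nu B)^{-16}(24m)^{-\nu}.$$

Together with (3.2) this proves the second claim. $\square$

The next lemma is a finite time version of the Lyapunov-Perron construction with exponential tracking, cf. [5, 8]. The chart does not have to be invariant, and this is why it can be holomorphic without a nonresonance condition.

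**Lemma 3.5** *There is a constant $C_0$, depending only on $L$, such that the stage has a $(C_0d,\Gamma)$-chart whenever (3.1) holds with $\Gamma=m^{C_0d}$.*

**Proof** For $s=s_1,s_2$ let $\Pi=\Pi_1,\Pi_2$ be the spectral projection of $K$ for the disc $|\zeta|<s$. Contour integrals over $|\zeta|=s$ give

$$\|K^j\Pi\|\le3\gamma s^j,\qquad\|K^{-j}(I-\Pi)\|\le3\gamma s^{-j},\qquad j\ge0,$$

where $K$ is inverted on the range of $I-\Pi$. The boundary value problem

$$w_{j+1}=Kw_j+\phi_j\quad(0\le j<m),\qquad\Pi w_0=\Pi b,\quad(I-\Pi)w_m=(I-\Pi)b' \tag{3.3}$$

has the unique solution

$$w_j=K^j\Pi b+K^{j-m}(I-\Pi)b'+\sum_{i<j}K^{j-1-i}\Pi\phi_i-\sum_{i\ge j}K^{j-1-i}(I-\Pi)\phi_i .$$

Put $G=20m\gamma$. For $\Pi=\Pi_2$ we use $s_2^m\le e$ and find

$$\max_j\|w_j\|\le G\big(\|b\|+\|b'\|+\max_j\|\phi_j\|\big). \tag{3.4}$$

For $\Pi=\Pi_1$ and $b'=0$ we find

$$\max_js_1^{-j}\|w_j\|\le G\big(\|b\|+\max_js_1^{-j}\|\phi_j\|\big). \tag{3.5}$$

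Choose $C_0\ge2C'$ so large that $\Gamma\ge8LG^2$. By (3.1) we then have $G^3\beta\le10^{-3}$ and $4GL\theta\le\beta$.

*A holomorphic family of orbits.* Let $\|b\|,\|b'\|<1/(8G)$. Consider the map that sends a sequence $(w_j)$ to the solution of (3.3) with $\Pi=\Pi_2$ and $\phi_j=c+h(w_j)$. By (3.4) it maps the set $\max_j\|w_j\|\le1/2$ into itself, with Lipschitz constant $G\beta\le1/2$. Its fixed point $Z(b,b')=(Z_0,\dots,Z_m)$ is the only orbit of $F$ in this set with the given boundary conditions. As a uniform limit of holomorphic iterates, it is holomorphic in $(b,b')$.

Let $Y_0$ be the range of $I-\Pi_1$. By Lemma 3.4 its dimension is at most $C'd$. We define $\Psi(b,b')=Z_m(b,b')$ on $Y_0\times Y_0$, with the maximum of the two norms.

*Removing the errors.* Fix $k\ge m$, and put $w_j=u_{k-m+j}$ and $\bar w=Z(w_0,w_m)$. The difference $w-\bar w$ solves (3.3) with $\Pi=\Pi_2$, $b=b'=0$ and $\|\phi_j\|\le\beta\|w_j-\bar w_j\|+2L\theta$. Hence

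$$\max_j\|w_j-\bar w_j\|\le4GL\theta\le\beta .$$

In particular $\|\bar w_j\|\le2\beta$.

*Removing the fast initial data.* Consider the map that sends a sequence $(\eta_j)$ to the solution of (3.3) with $\Pi=\Pi_1$, $b=-\bar w_0$, $b'=0$ and $\phi_j=h(\bar w_j+\eta_j)-h(\bar w_j)$. By (3.5) it is a contraction of the set $\max_js_1^{-j}\|\eta_j\|\le4G\beta$ into itself. Let $\eta$ be its fixed point. Then $\tilde w=\bar w+\eta$ is an orbit of $F$ with

$$\tilde w_0\in Y_0,\qquad\|\tilde w_j\|\le6G\beta,\qquad\|\tilde w_m-\bar w_m\|\le4G\beta(3/4)^m\le\theta .$$

Put $y_k=(\tilde w_0,(I-\Pi_1)\tilde w_m)\in Y_0\times Y_0$, so that $\|y_k\|\le G^2\beta\le\Gamma\beta$. Because $(I-\Pi_2)(I-\Pi_1)=I-\Pi_2$, uniqueness gives $\tilde w=Z(y_k)$. Therefore $\|u_k-\Psi(y_k)\|\le4GL\theta+\theta\le\Gamma\theta$. $\square$

A chart describes the points only up to $\Gamma\theta$, which is much larger than the tolerance $\theta$ of the test. The following lemma recovers the lost factor. The nonlinear terms have a small Lipschitz constant, and the main error $Kr_k$ in (2.2) is large only in $d$ fixed directions.

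**Lemma 3.6** *Suppose that the stage has a $(D,\Gamma)$-chart and that $\beta=\theta^{1/q}/(1000\,\Gamma^2)$, with $D$ and $q$ positive integers. Then $\Phi(u_0),\dots,\Phi(u_J)$ lie within distance $\theta/2$ of a subspace of dimension at most*

$$P=4m(d+P_0),\qquad\text{where }P_0=2\binom{D+q}{q}. \tag{3.6}$$

**Proof** Let $\Phi_{\ge2}$ consist of the components of $\Phi$ of degree at least two, and put $\Theta=(h,\Phi_{\ge2})$. This map is holomorphic and bounded by 1 for $\|u\|\le1/2$. For $\|u\|\le2\beta$ its Lipschitz constant is at most $6\beta$. For $k\ge m$ it follows that

$$\|\Theta(u_k)-\Theta(\Psi(y_k))\|\le6\beta\Gamma\theta\le\theta/1000 .$$

By Cauchy's estimate, the Taylor polynomial of $\Theta\circ\Psi$ of degree $q-1$ has an error at $y_k$ of at most $2(\Gamma^2\beta)^q\le\theta/500$. The real and imaginary parts of its coefficients span a real subspace of dimension at most $P_0$. Hence there are subspaces $E_h$ and $E_\Phi$, each of dimension at most $P_0$, such that

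$$\operatorname{dist}(h(u_k),E_h)\le\frac\theta{100},\qquad\operatorname{dist}(\Phi_{\ge2}(u_k),E_\Phi)\le\frac\theta{100},\qquad m\le k\le J .$$

It remains to treat the component of degree one. Let $E=\operatorname{span}(c)+\operatorname{Im}K_d+E_h$, and write (2.2) as

$$u_{k+1}=Su_k+c+K_d(u_k-r_k)+h(u_k)-Sr_k+e_k .$$

For $k\ge m$, the vector $u_{k+1}-Su_k$ is thus within $\theta(\frac1{100}+\frac14+\frac1{100})=0.27\,\theta$ of $E$. Applying this $m$ times gives

$$\operatorname{dist}\big(u_k,\ E+SE+\dots+S^{m-1}E\big)\le4^{-m}\beta+\tfrac43\cdot0.27\,\theta\le0.37\,\theta,\qquad k\ge2m .$$

Take the direct sum of $\mathbb R$, this subspace and $E_\Phi$, and add the vectors $\Phi(u_k)$ with $k<2m$. The result has the required property, and its dimension is at most $1+m(1+d+P_0)+P_0+2m\le P$. $\square$

**Lemma 3.7** *Suppose that the lifts of all points of a stage lie within $\theta/2$ of a subspace of dimension at most $P$, and that $p=\lceil10P\log(P/\theta)\rceil$. Then at most $p$ points of the stage fail the test $\chi(u)\le\theta^2$.*

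**Proof** Suppose that $N=p+1$ points $v_1,\dots,v_N$ fail the test. Let $\mathcal G_i$ be the Gram matrix of $\Phi(v_1),\dots,\Phi(v_i)$. A Schur complement shows that

$$\det(I+\theta^{-2}\mathcal G_i)=\det(I+\theta^{-2}\mathcal G_{i-1})\big(1+\theta^{-2}\chi(v_i)\big),$$

where $\chi$ refers to the list $v_1,\dots,v_{i-1}$. So the last determinant exceeds $2^N$.

It also equals $\det\big(I+\theta^{-2}\sum_i\Phi(v_i)\Phi(v_i)^T\big)$. We apply Fischer's inequality to the given subspace and its orthogonal complement. Since $\|\Phi(v_i)\|^2\le2$, we get

$$2^N\le(1+2N/\theta^2)^P\,e^{N/4}.$$

Hence $0.44N\le P\log(1+2N/\theta^2)\le3P\log(P/\theta)$, which contradicts the choice of $p$. $\square$

With these lemmas the theorem follows.

**Proof (of Theorem 3.1)** All implied constants depend only on $L$. Put $\theta=e^{-C_1\Lambda}$, with $C_1=C_1(L)$ large. We distinguish two cases.

- (a) If $d\le\sqrt\Lambda$ and $\omega=d\log\Lambda$, take $D=\lceil C_0d\rceil$, $\Gamma=m^{C_0d}$ and $q=m$.
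- (b) Otherwise take $D=dm$, $\Gamma=8L$ and $q=4\big\lceil\sqrt{\Lambda/\log(d\Lambda)}\,\big\rceil$.

In both cases put $\beta=\theta^{1/q}/(1000\,\Gamma^2)$, define $P$ by (3.6), and let $p=\lceil10P\log(P/\theta)\rceil$.

For $C_1$ large we have $1000\,\Gamma^2\le\theta^{-1/4}$. In case (a) this uses $\log\Gamma\le C_0\sqrt\Lambda\log(5C_1\Lambda)$. Since $q\ge4$, it follows that $\beta\ge\theta^{1/2}$ and that (3.1) holds.

In case (a) we have $P_0\le2(q+1)^D$, so $\log p$ and $\log(1/\beta)$ are $O(d\log\Lambda)$. In case (b) we have $P_0\le2(D+1)^q$ and $\log(d\Lambda)\le2\Lambda$, so both are $O(\sqrt{\Lambda\log(d\Lambda)})$. For $d>\sqrt\Lambda$ one has $\Lambda\log(d\Lambda)\le3d^2\log\Lambda$. Hence in all cases

$$\log p+\log(1/\beta)=O(\omega). \tag{3.7}$$

This proves statement 2. Since $\omega=O(\Lambda)$, it also shows that the admissible evaluation error $R\beta\theta/p$ is at least $e^{-C\Lambda}$.

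Next we compare $z_k$ with $x_k$. Put $\tau=2L\theta R$ and $\Delta=2MT\tau$. Because $MT\le\varepsilon e^\Lambda$ and $\theta\le\theta^{1/2}\beta$, for $C_1$ large we have

$$2L\Delta^2\le\tau,\qquad\Delta\le\varepsilon\beta R/4 .$$

Suppose that $\|z_j-x_j\|\le\Delta$ for all $j<k$. Then the anchors used so far lie in $\mathcal N$, and Lemma 2.3 gives $\|z_{j+1}-f(z_j)\|\le\tau$ for $j<k$. By (A1),

$$\big\|(z_{j+1}-x_{j+1})-J_f(x_j)(z_j-x_j)\big\|\le\tau+2L\Delta^2\le2\tau .$$

Variation of constants and (A4) give $\|z_k-x_k\|\le2MT\tau=\Delta$. By induction this holds for all $k\le T$, which proves statement 1.

All anchors therefore lie in $\mathcal N$. By Lemma 3.5 or Lemma 3.3, followed by Lemmas 3.6 and 3.7, no stage ends because its list is full. So every stage except the last ends at a time $k$ with $\|z_k-a\|>\beta R$. During such a stage the true orbit moves over a distance of at least $\beta R-2\Delta\ge\beta R/2$. By (A3) there are at most $1+2\ell/(\beta R)$ stages, and the number of evaluations is at most

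$$p\big(1+8Lp\,\ell/\beta^2\big).$$

Statement 3 now follows from (3.7). $\square$

## 4 Testfunctions that are hard for every algorithm

In this section an algorithm may evaluate $f$ exactly, at arbitrary and adaptively chosen real points. It may use random choices and unlimited memory. The testfunctions are polynomial maps on $\mathbb R^d$, so that (A2) holds trivially.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $\nu\ge2$ and $q\ge1$ be integers, let $N=\binom{\nu+q-1}{q}$, and suppose that*

$$d\ge2\nu+1,\qquad q\log N\le c\Lambda .$$

*Then there is a family of polynomial maps on $\mathbb R^d$, with common $x_0$, $T$, $M$ and two common stable fixed points $x^+$, $x^-$ at distance 2, such that:*

1. *every map satisfies (A1)–(A4) with $L=4$, $\ell=2$ and $\log(2MT)\le\Lambda$;*
2. *for every map the orbit of $x_0$ converges to $x^+$ or $x^-$, and $x_T$ lies within $1/4$ of the limit;*
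3. *an algorithm that names the limit with probability at least $2/3$, for every map in the family, must be allowed at least $N$ evaluations.*

The proof combines two standard devices. One is the square of a polynomial that vanishes at all nodes, as in lower bounds for quadrature. The other is a Gaussian prior, cf. [19].

**Proof** The state is $(\xi,w)\in\mathbb C^\nu\times\mathbb R$, regarded as a real vector. Any further coordinates start at zero and are mapped to zero. Let $v(\xi)\in\mathbb C^N$ be the vector of all monomials $\xi^\alpha$ of degree $q$. Note that $\|v(\xi)\|\le\|\xi\|^q$ and $N\ge\max\{\nu,q+1\}$.

*A spiral that sees all monomials.* Take a prime $Q$ with $N^2<Q\le2N^2$. There is a vector $b\in\mathbb Z^\nu$ such that the $N$ numbers $\alpha\cdot b$ are distinct modulo $Q$. Indeed, for $b$ uniform modulo $Q$, two given ones coincide with probability $1/Q$. Put

$$\lambda=1-\frac1Q,\qquad A=\lambda\operatorname{diag}\big(e^{2\pi ib_j/Q}\big),\qquad\rho=\frac1{4Q\sqrt\nu},\qquad\xi_k=A^k(\rho,\dots,\rho)^T .$$

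Then $\|\xi_k\|=\lambda^k/(4Q)$. Let $W=\sum_{k\ge0}v(\xi_k)v(\xi_k)^*$, so that $\|W\|_F\le1/4$. Apply Parseval's identity to the first $Q$ terms and use $\lambda^Q\ge1/4$. For every unit vector $y\in\mathbb C^N$ this gives

$$y^*Wy\ge\kappa:=(\rho/4)^{2q}. \tag{4.1}$$

*The maps.* Define

$$t=\frac{\kappa^2}{100},\qquad\delta=\frac{9^{-q}}{N+1/\kappa},\qquad\sigma=\delta t,\qquad T_1=\lceil Q\log(8/\sigma)\rceil,\qquad\eta=\frac\sigma{32T_1},$$

and $T=T_1+\lceil6\eta^{-1}\log(4/\sigma)\rceil$. For a Hermitian $(N\times N)$-matrix $H$ put

$$f(\xi,w)=\big(A\xi,\ \phi(w)+\delta\,v(\xi)^*Hv(\xi)\big),\qquad\phi(w)=w+\eta w(1-w^2),$$

and let $x_0=(\xi_0,0)$ and $X=\operatorname{tr}(HW)$. The family consists of the maps with

$$\|H\|_F\le N+1/\kappa\qquad\text{and}\qquad t/2\le|X|\le t. \tag{4.2}$$

The points $x^\pm=(0,\pm1)$ are fixed, and the Jacobian there has spectral radius less than one.

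*The orbit.* We have $w_{k+1}=\phi(w_k)+\gamma_k$, where $\gamma_k=\delta\,v(\xi_k)^*Hv(\xi_k)$ satisfies

$$\sum_k\gamma_k=\delta X,\qquad\sum_k|\gamma_k|\le\tfrac14,\qquad\sum_{k\ge T_1}|\gamma_k|\le\tfrac\sigma{32}.$$

Up to time $T_1$ we have $|w_k|\le1$, and the cubic term contributes at most $\eta T_1=\sigma/32$. Thus $|w_{T_1}-\delta X|\le\sigma/16$.

By symmetry we may assume that $X>0$, so that $w_{T_1}\ge7\sigma/16$. On $[0,2]$ the map $\phi$ moves every point towards 1 without passing it. Hence $w_k\in(0,2)$ for $k\ge T_1$. As long as $w_k\le0.9$ we have $\phi(w_k)\ge(1+0.19\eta)w_k$, and therefore

$$w_{T_1+j}\ge(1+0.19\eta)^j\sigma/4 .$$

So $w_k$ passes $0.9$ by time $T$. From then on it stays within $0.1+\sigma/32$ of 1, and it converges to 1. This proves statement 2, and shows that the limit is determined by the sign of $X$.

On $[0,2]$ we have $|\phi(w)-w|=|1-w|-|1-\phi(w)|$. By telescoping, $\sum_k|\phi(w_k)-w_k|\le1+\sigma/16$. The terms $\gamma_k$ add at most $1/4$ to the length of the orbit, and the spiral adds at most $1/2$. So (A3) holds with $\ell=2$.

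On the complex balls in (A1), the holomorphic extensions of $\xi$ and $\bar\xi$ have norm at most 3, and $|w|\le4$. The term containing $H$ is then bounded by 1, and the cubic term by $68\eta\le1/2$. So (A1) holds with $L=4$.

Along the orbit the Jacobians are block triangular. The diagonal blocks have norm at most $1$ and $1+\eta$, and the off-diagonal block has norm at most 4. So (A4) holds with $M=(2+4T)e^{\eta T}$. Since $\eta T\le1+6\log(4/\sigma)$ and $\log(1/\sigma)=O(q\log N)$, we get $\log(2MT)=O(q\log N)$. For $c$ small this proves statement 1.

*The lower bound.* Consider an algorithm that makes at most $N-1$ evaluations. Draw $H$ from the standard Gaussian distribution on the Hermitian matrices, with the Frobenius inner product. An evaluation at $(\xi,w)$ reveals only the inner product of $H$ with $v(\xi)v(\xi)^*$. Condition on the random choices of the algorithm and on its observations. Then $X$ is Gaussian with some mean $\mu$. Its standard deviation $s$ is the distance from $W$ to the span of the observed matrices $v(\xi)v(\xi)^*$.

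There is a unit vector $y$ orthogonal to the at most $N-1$ observed vectors $v(\xi)$. The matrix $yy^*$ has norm one and is orthogonal to that span. By (4.1) it follows that $s\ge\kappa$.

Let $\mathcal E$ be the event $t/2\le|X|\le t$, and put $\epsilon_0=e^{-1/(2\kappa^2)}$. Since $t\le\|W\|_F\le1/4$, we have $\mathbb P(\mathcal E)\ge t/2$. Gaussian concentration gives

$$\mathbb P\big(|X-\mu|>s/\kappa\big)\le2\epsilon_0,\qquad\mathbb P\big(\|H\|_F>N+1/\kappa\big)\le\epsilon_0 .$$

On $\mathcal E$, outside the first of these events, we have $|\mu|\le s/\kappa+t$. For such observations and $|x|\le t$, the conditional densities of $X$ at $x$ and $-x$ differ by a factor of at most $\exp(2t|\mu|/s^2)\le1.03$. Therefore

$$\mathbb P(\mathcal E\text{ and the sign of }X\text{ is named correctly})\le0.51\,\mathbb P(\mathcal E)+2\epsilon_0 .$$

For an algorithm that succeeds with probability $2/3$ on the family (4.2), the left side is at least $\frac23\mathbb P(\mathcal E)-\epsilon_0$. This would give $0.15\,\kappa^2/200\le3\epsilon_0$, which is false because $\kappa<10^{-4}$. $\square$

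**Corollary 4.2** *Let $\Lambda$ be sufficiently large, and let $L=4$, $\ell=2$ and $\varepsilon=1/2$. Suppose that $5\le d\le\Lambda^{1/3}$ or $\Lambda\le d\le e^{c\Lambda}$. Consider the problem of computing $x_T$ within $\varepsilon$ under (A1)–(A4), with $\log(MT/\varepsilon)\le\Lambda$. Its worst case number of evaluations is $e^{\Theta(\omega)}$, both for deterministic algorithms and for randomized algorithms with success probability $2/3$.*

**Proof** The upper bound is Theorem 3.1. For the lower bound take $\nu=\lfloor(d-1)/2\rfloor$ in Theorem 4.1, and note that a point within $1/2$ of $x_T$ identifies the limit.

In the first range take $q=\lfloor\sqrt\Lambda\rfloor$. Then $q\log N\le\Lambda^{5/6}\log\Lambda\le c\Lambda$, and

$$N\ge\big(q/(\nu-1)\big)^{\nu-1}\ge\Lambda^{d/36}.$$

In the second range take $q=\lfloor\sqrt{c\Lambda/\log d}\rfloor\ge1$. Then $q\log N\le q^2\log d\le c\Lambda$, and

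$$N\ge(\nu/q)^q\ge d^{\,q/3}\ge\exp\big(\tfrac16\sqrt{c\Lambda\log d}\,\big).$$

In both ranges $\log N$ is at least a constant multiple of $\omega$. $\square$

**Remark 4.3** *Analyticity cannot be replaced by bounds on the first $r\ge2$ derivatives. Take $x_0<2$ in (1.2), and subtract $2\mu\psi((x-a)/\mu^{1/r})$ from the map, where $a\in[2,5/2]$ and $\psi$ is a smooth bump supported in $[-1,1]$ with $\psi(0)=1$. The first $r$ derivatives remain bounded as $\mu\to0$, and the orbit now stops inside the bump. A deterministic algorithm must sample every interval in which the bump could lie. It therefore needs at least of the order of $\mu^{-1/r}$ evaluations, while for fixed accuracy $T$ is of order $1/\mu$.*

## 5 Conclusion

Under assumptions (A1)–(A4), low dimensional dynamics controls both the work and the memory, as was suggested in [16]. It does so along the whole transient, not only near the limit. For a fixed number $d$ of slow modes, a fixed bound $L$ and an orbit of bounded length, a power of $\log(MT/\varepsilon)$ evaluations and stored vectors suffices to reach the same cyclic steady state as the reactor. By Corollary 4.2, this power must grow linearly with $d$.

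Several limitations remain. The theorem concerns the lifted secant method, and not the rank reduction method of [16]. It reduces the number of evaluations of $f$, but the $T$ steps on the small model still have to be made, and we have assumed exact arithmetic for them. The constants are large, and we have not tested the method numerically or verified the assumptions for a particular reactor model. Finally, we have not determined the exact exponent for $\Lambda^{1/3}<d<\Lambda$, the best dependence on $\ell$, or the smallest memory with which this number of evaluations can be attained.
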